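\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\def\w{\mathbf{w}}
\def\g{\mathbf{g}}
\def\W{\mathcal{W}}
\def\A{\mathcal{A}}
\def\E{\mathbb{E}}
\def\Teff{T_{\mathrm{eff}}}
\def\ROD{\mathrm{ROD}}
\DeclareMathOperator{\Regret}{Regret}
\DeclareMathOperator{\Reg}{Reg}

\title{Adaptive Regret at Every Static Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which guarantees on static regret can be made to hold on every time interval. Existing reductions add the regret of a meta-algorithm. On an interval of length $\tau$ this term is of order $\sqrt{\tau}$, unless the meta-algorithm is designed for the structure at hand, such as smoothness or exp-concavity. We give a single black-box reduction with no such term. It applies to every online algorithm for bounded convex losses, with or without switching costs, and to every bound on its regret that remains valid when rounds are deleted. On each interval $[r,s]$, it essentially matches the guarantee of the original algorithm restarted $O(\log s)$ times. In particular, any static bound $O(1+V^{\alpha})$, where $V$ is a sum of per-round complexities, becomes $O(V_{[r,s]}^{\alpha}\log^{1-\alpha}s+\log s)$. We prove that this overhead is optimal for every $\alpha\in(0,1/2)$, and that without the condition on deleted rounds a polynomial overhead can be unavoidable.
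\end{abstract}

\section{Introduction}
In online convex optimization (OCO), a learner repeatedly picks a point $\w_t$ from a convex set $\W$, observes a convex function $f_t$, and pays $f_t(\w_t)$ \citep{Zin03}. Static regret compares its total loss with that of the best fixed point. When the environment changes, no fixed point need be good for long. One then asks for a bound on
\[
\Regret([r,s])=\sum_{t=r}^s f_t(\w_t)-\min_{\w\in\W}\sum_{t=r}^s f_t(\w)
\]
for all intervals at once. This is the adaptive regret \citep{HS09,DGS15}.

Static regret can be far below $\sqrt{T}$ for many reasons. The losses may be smooth and small, strongly convex, or predictable, or the domain may be curved. \citet{ZLZ19} showed that the first of these advantages survives on every interval. The same has since been shown for several others, one at a time. Behind these results lies a general question: \emph{if an algorithm would have small regret on an interval when told where the interval starts, can the same be achieved without being told?}

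There are two obstacles to a general answer.
\begin{itemize}
\item Standard reductions launch copies of the algorithm at different times and combine them with an expert algorithm. But competing with even two arbitrary experts for $\tau$ rounds costs $\Omega(\sqrt{\tau})$, which destroys any faster rate.
\item An algorithm may achieve small regret over a long period by taking risks over short ones. Protecting the short intervals can then remove gains on which the long guarantee depends.
\end{itemize}

We overcome the first obstacle with a simple observation. If two algorithms both have regret at most $b$, and their losses differ by $2b$, then their average has nonpositive regret, so both can be restarted for free. Until this happens, each is almost as good as the other on every subinterval. Applying the observation recursively, with fixed weights, turns regret $b$ from a known starting point into adaptive regret $O(b\log T)$. We overcome the second obstacle by deleting selected stretches from an algorithm's history, in particular stretches on which it has gained.

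To state the result, let $B(J)$ bound the regret of the given algorithm on every subsequence of the rounds in $J$. With $k=O(\log s)$, our reduction satisfies
\begin{equation}\label{eq:intro}
\Regret([r,s])=O\Big(k+\max_{J_1,\ldots,J_k}\sum_{i=1}^k B(J_i)\Big),
\end{equation}
where the maximum is over disjoint subintervals of $[r,s]$. The bound holds on each individual loss sequence, uses no curvature or smoothness, and remains true when switching costs are charged. For small-loss guarantees, the horizon in $k$ can be replaced by the cumulative loss. Two lower bounds show that neither the logarithm nor the passage to subsequences can be avoided in general.

\section{Related Work}
\citet{HS09} introduce adaptive regret, together with the scheme of running copies of a base algorithm under a meta-algorithm. \citet{GLL12} study the computational trade-offs of this scheme. For exp-concave losses the meta-regret is polylogarithmic. For general bounded losses, \citet{DGS15} turn static regret $O(\tau^\alpha)$ into regret $O(\tau^\alpha+\sqrt{\tau}\log s)$ on intervals of length $\tau$, and \citet{JOWW17} improve the second term to $O(\sqrt{\tau\log s})$. These bounds do not preserve rates below $\sqrt{\tau}$.

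Problem-dependent bounds have been obtained by constructions tailored to each bound. Let $L_r^s$ be the smallest cumulative loss on $[r,s]$. For smooth losses, \citet{JOWW17} obtain the leading term $\sqrt{L_r^s}\log s$, and \citet{ZLZ19} obtain $\sqrt{L_r^s\log L_1^s\log L_r^s}$. Later results cover gradient norms \citep{Cut20}, full-matrix bounds \citep{LXAH22}, and gradient variation \citep{XWZZ26}. Switching costs have required further constructions \citep{DM19,JEQZ26,MI26}, including a recent one for strongly convex losses \citep{SOL26}. We know of no earlier reduction that preserves arbitrary rates.

Several of our ingredients have precedents. The closest in spirit is the combiner of \citet{BCKP20}. It competes with the best of several monotone \emph{static} regret bounds, at a multiplicative cost, by restarting when a guessed bound fails. \citet{WL21} use fresh copies to trigger restarts in stochastic environments. Chains of pairwise mixtures appear in \citet{KP11}, \citet{DM19} and \citet{PHMH24}. Doubling the weight of a challenger once it has earned enough comes from \citet{EKMW08}. Hiding successful rounds from a learner recalls the conservative algorithms of \citet{Lit88}. Measuring time by accumulated loss follows \citet{ZLZ19}. What is new here is the use of disagreement to pay for restarts, and its combination with deletion to handle all scales of regret at once.

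\section{Main Results}
We begin with a known level of regret and then handle all levels simultaneously. Applications and lower bounds follow.

\subsection{Restart on Disagreement (ROD)}
In round $t$, the learner sees a context $x_t$, which may be void. It submits $\w_t\in\W$ and then observes $f_t$. A comparator $u$ is a map from contexts to $\W$, taken from an arbitrary fixed class, and $f_t(u)$ abbreviates $f_t(u(x_t))$. Standard OCO is the case of constant maps.

\begin{ass}\label{ass:convex}
The set $\W$ is a convex subset of a real vector space, and each $f_t:\W\to[0,1]$ is convex.
\end{ass}

\begin{ass}\label{ass:switch}
Moving from $\w$ to $\w'$ costs $\|\w-\w'\|$, where $\|\cdot\|$ is a seminorm under which $\W$ has diameter at most $1$.
\end{ass}

The zero seminorm gives the usual problem. Nonconvex problems are covered, in expectation, by letting $\W$ be the set of distributions over actions.

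The \emph{cost} of an algorithm $X$ in round $t$, denoted by $\ell_t^X\in[0,2]$, is its loss plus the cost of moving from its previous decision. There is no movement in the first round of a run. From now on, all regrets are measured with these costs.

Fix a deterministic base algorithm $\A$. For a finite set $S$ of rounds, let $\Reg_\A(S)$ be the regret, against the best comparator on $S$, of a fresh copy of $\A$ that is shown only the rounds of $S$, in order.

Given $b\ge3$, we define $\ROD_h(b)$ by recursion on the height $h$. Each of these algorithms may \emph{expire} at the end of a round, after which it is no longer used. The algorithm $\ROD_0(b)$ is a copy of $\A$ that expires once its total cost exceeds $b$. For $h\ge1$, $\ROD_h(b)$ is Algorithm~\ref{alg:rod}. It averages a copy of $\A$ with a \emph{rival}, which consists of up to two successive instances of $\ROD_{h-1}(b)$. The cost of the rival includes the move between these instances.

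\begin{algorithm}[ht]
\caption{$\ROD_h(b)$ for $h\ge1$}\label{alg:rod}
\begin{algorithmic}[1]
\LOOP
\STATE Begin an \emph{epoch}: launch a fresh copy $E$ of $\A$, launch a rival $Q$ running a fresh $\ROD_{h-1}(b)$, and set $Z=0$
\REPEAT
\STATE Submit $\frac34\w_t^E+\frac14\w_t^Q$, and pass $f_t$ to $E$ and $Q$
\STATE Set $Z=Z+\ell_t^E-\ell_t^Q$
\STATE If the first instance in $Q$ has just expired, replace it with a fresh one; if the second has just expired, expire
\UNTIL{$|Z|\ge8b$}
\ENDLOOP
\end{algorithmic}
\end{algorithm}

The algorithm runs $h+1$ copies of $\A$ at a time. By induction, it expires only after $2^h$ instances of $\ROD_0(b)$ with disjoint lifetimes have expired. In particular, it lasts at least $2^h$ rounds.

\begin{thm}\label{thm:rod}
Let $b\ge3$ and $h=\lceil\log_2T\rceil$. Under Assumptions~\ref{ass:convex} and~\ref{ass:switch}, $\ROD_h(b)$ satisfies
\[
\Regret(I)\le(19h+2)\,b
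\]
on every interval $I\subseteq[T]$ such that $\Reg_\A(J)\le b$ for all intervals $J\subseteq I$.
\end{thm}

\noindent\textbf{Remark:} Nothing is assumed about the rounds outside $I$, or about why $\A$ does well inside it. The algorithm only compares the costs of its own components. Its limitation is that it serves a single value of $b$.

\subsection{A Strongly Adaptive Reduction}
To serve all values of $b$, we need to notice when a copy of $\A$ may have exceeded a given regret.

\begin{ass}\label{ass:cert}
A copy of $\A$ that has processed the rounds $S$ can compute a certificate $\rho(S)\ge\Reg_\A(S)$. We set $\rho(\emptyset)=0$.
\end{ass}

This is only a computational requirement. The losses are observed, so $\rho=\Reg_\A$ is always allowed, at the price of an offline minimization. Often the analysis of $\A$ supplies a running sum that can be used instead.

For an interval $I$, define the \emph{hereditary bound}
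\[
B(I)=\max_{S\subseteq I}\rho(S).
\]
Let $n_b(I)$ be the largest number of disjoint intervals $J\subseteq I$ with $B(J)>b$. These two quantities are used only in the analysis.

\subsubsection{The Procedure}
The building block is a \emph{guard}, shown in Algorithm~\ref{alg:guard}. It wraps an arbitrary deterministic algorithm $N$, the \emph{incumbent}, and mixes it with a \emph{challenger} $M=\ROD_K(b)$. Here $K\ge1$ is an integer, and the challenger has weight $p\in\{2^{-K},\ldots,\frac12,1\}$.

Time is divided into \emph{trials}, each with a fresh challenger. A finished trial is either \emph{kept} or \emph{erased}. Erasing returns $N$ to its complete state at the start of the trial, including its previous decision. Hence, between trials, $N$ is exactly as if it had been run on the kept rounds alone. The guard itself pays for all rounds.

\begin{algorithm}[ht]
\caption{$\mathrm{Guard}(b,K,N)$}\label{alg:guard}
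\begin{algorithmic}[1]
\STATE Set $p=2^{-K}$
\LOOP
\STATE Begin a trial: save the state of $N$, launch a fresh $M=\ROD_K(b)$, and set $Z=0$
\REPEAT
\STATE Submit $(1-p)\w_t^N+p\,\w_t^M$, and pass $f_t$ to $N$ and $M$
\STATE Set $Z=Z+\ell_t^N-\ell_t^M$
\STATE Raise an \emph{alarm} if a copy of $\A$ used by $M$ in this round has certificate above $b$
\STATE Expire if $N$ or $M$ has expired, or if this is the guard's $2^K$-th alarm
\UNTIL{there is an alarm, or both $p<1$ and $Z\notin(-6b,17b)$}
\IF{there is an alarm}
\STATE Keep the trial if $p<1$ and erase it if $p=1$; then set $p=\max\{p/2,2^{-K}\}$
\ELSIF{$Z\ge17b$}
\STATE \emph{Win:} keep the trial and set $p=2p$
\ELSE
\STATE \emph{Defeat:} erase the trial
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

A win earns enough, relative to the incumbent, to pay for a larger weight. A defeat shows that the incumbent has clearly beaten a challenger whose regret is small. The guard then has nonpositive regret on the trial and can forget it.

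The full algorithm, \emph{Nested Guards} (NG), has one parameter $b_0\ge3$, with default value $3$. It works in phases, using $K=1,2,4,8,\ldots$ in turn. In each phase it sets
\[
b_j=2^jb_0,\qquad G_{K+1}=\A,\qquad G_j=\mathrm{Guard}(b_j,K,G_{j+1})\quad(0\le j\le K),
\]
and follows a fresh $G_0$ until $G_0$ expires. The innermost algorithm $G_{K+1}$ never expires.

\subsubsection{Theoretical Guarantees}
An inner guard sees only a subsequence of the rounds. We therefore call a set of rounds that are consecutive within a run a \emph{segment} of that run. For a fixed comparator $u$, write
\[
R^X(J)=\sum_{t\in J}\big(\ell_t^X-f_t(u)\big).
\]
A guard preserves the guarantees of its incumbent and adds one of its own.

\begin{lemma}\label{lem:guard}
Let $b\ge3$ and $G=\mathrm{Guard}(b,K,N)$. Under Assumptions~\ref{ass:convex}--\ref{ass:cert}, the following hold for every segment $J$ of a run of $G$ and every comparator.
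\begin{enumerate}
\item[(a)] There is a possibly empty segment $J'\subseteq J$ of the run of $N$ on the kept rounds such that
\[
R^G(J)\le R^N(J')+90bK.
\]
\item[(b)] For every interval $I\supseteq J$,
\[
R^G(J)\le87bK+42b\min\{n_b(I),2^K\}.
\]
\end{enumerate}
\end{lemma}

Call a set $S$ \emph{heavy} if $\rho(S)>b_0$ or if the total cost of $\A$ run on $S$ exceeds $b_0$. The \emph{effective horizon} $\Teff(s)$ is the largest number of disjoint intervals in $[1,s]$ that each contain a heavy set. Clearly $\Teff(s)\le s$. We can now state the main result.

\begin{thm}\label{thm:main}
Under Assumptions~\ref{ass:convex}--\ref{ass:cert}, for every interval $I=[r,s]$, every integer $k\ge\log_2(2+\Teff(s))$, and every $b\ge b_0$, NG satisfies
\[
\Regret(I)\le b\,\big(1420k+84\,n_b(I)\big).
\]
In round $s$, it updates $O(k^2)$ copies of $\A$ and their certificates.
\end{thm}

\begin{cor}\label{cor:main}
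In the setting of Theorem~\ref{thm:main}, the following hold.
\begin{enumerate}
\item[(a)] Let $\Sigma$ be the maximum of $\sum_iB(J_i)$ over families of at most $k$ disjoint subintervals of $I$. Then
\[
\Regret(I)\le1504\max\{kb_0,\Sigma\}.
\]
\item[(b)] Suppose that $\rho(S)\le\psi(\sum_{t\in S}v_t)$ for all $S\subseteq I$, where $\psi$ is nondecreasing and $v_t\ge0$. Then
\[
\Regret(I)\le1504\,k\max\Big\{b_0,\ \psi\Big(\frac1k\sum_{t\in I}v_t\Big)\Big\}.
\]
\item[(c)] Suppose that $\rho(S)\le\psi(\sum_{t\in S}f_t(u))$ for all $S$ and $u$, where $\psi$ is nondecreasing, and that $b_0\ge1+\psi(1)$. Then $\Teff(s)\le L_1^s$.
\end{enumerate}
\end{cor}

\noindent\textbf{Remark:} First, part (a) is the bound (\ref{eq:intro}). Second, the $\psi$ and $v_t$ in part (b) need not be known, and they may depend on $I$. With $\rho=\Reg_\A$, one run of NG therefore inherits all bounds of this form that $\A$ satisfies. Third, saving and restoring a state are pointer operations if old states are never overwritten. The memory then holds $O(sk^2)$ states of $\A$ in the worst case; we do not claim polylogarithmic memory.

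\subsection{Applications}\label{sec:app}
Let $\tau=s-r+1$. Inside $O(\cdot)$, we write $\log x$ for $\log(2+x)$ and treat diameters, gradient bounds and curvature parameters as constants. The static bounds and certificates used below are given in Appendix~\ref{app:static}.

\paragraph{Every worst-case rate.} Suppose that $\A$ has regret at most $\psi(n)$ after $n$ rounds whenever the rounds come from some given class, with $\psi$ nondecreasing. Take $\rho(S)=\psi(|S|)$ for nonempty $S$, and $v_t=1$. Then NG has regret $O(k+k\psi(\tau/k))$, where $k=\lceil\log_2(2+s)\rceil$. Since the regret is also at most $2\tau$, for every $\alpha\in[0,1]$,
\begin{equation}\label{eq:alpha}
\text{static regret }O(n^\alpha)\quad\Longrightarrow\quad\Regret([r,s])=O(\tau^\alpha\log^{1-\alpha}s).
\end{equation}
So in every problem satisfying Assumptions~\ref{ass:convex} and~\ref{ass:switch}, strongly adaptive regret is within one logarithm of anytime static regret.

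\paragraph{Curved domains.} Let $\W$ be the Euclidean unit ball, and let $f_t(\w)=(1+\langle\g_t,\w\rangle)/2$ with $\|\g_t\|_2\le1$. Let $\gamma$ be the distance from the origin to the convex hull of $\g_r,\ldots,\g_s$. Following the leader has logarithmic regret when $\gamma>0$ \citep{HLGS17}. With this base algorithm,
\[
\Regret([r,s])=O(\gamma^{-1}\log\tau\log s),
\]
even with switching costs. Neither $\gamma$ nor the direction of the convex hull is known, and both vary with the interval. The losses are linear, and both $L_r^s$ and the gradient variation can be of order $\tau$. The earlier adaptive bounds reviewed in Section~2 then give only $\widetilde O(\sqrt{\tau})$.

\paragraph{Switching costs.} For $d$ experts with a unit cost per switch, we obtain
\[
\Regret([r,s])=O\Big(\sqrt{L_r^s\log d\,\log L_1^s}+\log d\,\log L_1^s\Big).
\]
This replaces the interval length in the $O(\sqrt{\tau\log(dT)})$ bound of \citet{DM19} by the loss of the best expert, up to a logarithm, and removes the horizon. For strongly convex losses with Euclidean switching costs, gradient descent as the base algorithm gives $O(\log\tau\log s)$.

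\paragraph{Small losses and variation.} The reduction also covers cases that are within reach of specialized meta-algorithms. For smooth nonnegative losses, the base algorithm of \citet{ZLZ19} gives $O(\sqrt{L_r^s\log L_1^s}+\log L_1^s)$, which has one logarithm fewer than their bound. For nonsmooth losses on the unit ball of $\mathbb{R}^d$, the algorithm of \citet{Sak26} gives $O(d^{1/4}\sqrt{L_r^s\log L_1^s}+\sqrt d\log L_1^s)$.

Deleting rounds can increase the gradient variation. For linear losses, we avoid this by supplying the previous gradient as the context. An optimistic base algorithm then gives $O(\sqrt{V\log s}+\log s)$, where $V=\sum_{t=r}^s\|\g_t-\g_{t-1}\|_2^2$ and $\g_0=0$.

\subsection{Lower Bounds}
Both lower bounds hold without switching costs and for all learners, whether black-box or not. They extend to the expected regret of randomized learners, because replacing a random decision by its mean does not increase a convex loss.

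\begin{thm}\label{thm:log}
For every $\alpha\in(0,1/2)$, there are a constant $c>0$ and an OCO problem on $[-1,1]$ with the following properties. Some algorithm has regret $O(n^\alpha)$ after every number $n$ of rounds. For all large $T$ and every learner, there are a loss sequence and an interval $I\subseteq[T]$ such that
\[
\Regret(I)\ge c\,|I|^\alpha\log^{1-\alpha}T.
\]
\end{thm}

\noindent\textbf{Remark:} Thus (\ref{eq:alpha}) is optimal as a general reduction for all polynomial rates below $\sqrt n$. Particular problems can have a smaller overhead. For example, exp-concavity allows an additive logarithm \citep{HS09}.

Theorem~\ref{thm:rod} involves only runs of $\A$ on intervals, so one might hope to avoid subsequences in Theorem~\ref{thm:main} as well. This is impossible. Let $\bar B(I)$ be the maximum of $\Reg_\A(J)$ over intervals $J\subseteq I$, including the empty one.

\begin{thm}\label{thm:hered}
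There is a constant $c>0$ such that, for infinitely many $T$, there are a problem with affine losses and a base algorithm $\A$ with the following property. For every learner, there are a loss sequence and an interval $I\subseteq[T]$ such that
\[
\Regret(I)\ge c\,T^{1/6}\big(1+\bar B(I)\big).
\]
\end{thm}

\section{Analysis}
In the proofs of the upper bounds, the comparator $u$ is fixed, so $R^X$ is additive over rounds. Suppose that $X$ submits $(1-p)\w_t^{X_1}+p\,\w_t^{X_2}$ throughout an epoch or a trial. By convexity of the losses and of the seminorm, every segment $J$ of that epoch or trial satisfies
\begin{equation}\label{eq:mix}
R^X(J)\le(1-p)R^{X_1}(J)+p\,R^{X_2}(J)+1.
\end{equation}
The last term pays for the move into the first round of the epoch or trial. It can be omitted if that round is the first of the run.

\subsection{Proof of Theorem~\ref{thm:rod}}
Call a segment $J$ \emph{safe} if every copy of $\A$ that starts in $J$ has cumulative regret at most $2b-1$ against $u$ after each round of $J$ in which it is used. Subsegments of a safe segment are safe. The intervals in Theorem~\ref{thm:rod} are safe for every $u$, so it suffices to prove the following lemma.

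\begin{lemma}\label{lem:rod}
Let $J$ be a safe segment of a run of $X=\ROD_h(b)$.
\begin{enumerate}
\item[(a)] If $J$ is a prefix of the run, then $R^X(J)\le3b-1$.
\item[(b)] In all cases, $R^X(J)\le(19h+2)b$.
\end{enumerate}
\end{lemma}

We use induction on $h$. For $h=0$, part (a) follows from safety. Part (b) holds because the total cost of the run is at most $b+2\le2b$ and the losses of $u$ are nonnegative.

Let $h\ge1$, and first let $P$ be a safe prefix of an epoch. Safety gives $R^E(P)\le2b-1$. The rival uses at most two instances, with one move between them, so the induction hypothesis gives
\[
R^Q(P)\le2(3b-1)+1=6b-1.
\]
By (\ref{eq:mix}),
\[
R^X(P)\le Y(P):=1+\tfrac34R^E(P)+\tfrac14R^Q(P)\le3b.
\]
Now suppose that $P$ is a whole epoch that ended because $Z=R^E(P)-R^Q(P)$ satisfied $|Z|\ge8b$. Then
\[
\begin{aligned}
Z\ge8b&\ \Longrightarrow\ Y(P)=1+R^E(P)-\tfrac14Z\le2b-2b=0,\\
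Z\le-8b&\ \Longrightarrow\ Y(P)=1+R^Q(P)+\tfrac34Z\le6b-6b=0.
\end{aligned}
\]
A safe segment that begins at the start of an epoch consists of such whole epochs, followed by at most one prefix. Its regret is therefore at most $3b$. If it begins at the start of the run, the first move is free and the bound is $3b-1$. This proves (a).

For (b), let $J_0$ be the part of $J$ in the first epoch that it meets. The rest of $J$ contributes at most $3b$, as just shown. We have $|Z|<8b$ before $J_0$ and $|Z|\le8b+2$ at its end. Hence (\ref{eq:mix}) gives
\[
R^X(J_0)\le1+R^Q(J_0)+\tfrac34(16b+2)=R^Q(J_0)+12b+\tfrac52.
\]
The segment $J_0$ consists of a segment of one instance in $Q$, possibly followed by a prefix of the next. It includes at most one move between instances. By both parts of the induction hypothesis,
\[
R^Q(J_0)\le\big(19(h-1)+2\big)b+1+(3b-1).
\]
Altogether, $R^X(J)\le(19(h-1)+2)b+18b+\frac52$. Since $b\ge3$, this proves (b).

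\subsection{Proof of Lemma~\ref{lem:guard}}
Before the last round of a trial, no copy of $\A$ in the challenger has regret above $b$. One more round adds at most $2$, and $b+2\le2b-1$. So every trial is safe for its challenger, and Lemma~\ref{lem:rod} applies. Moreover, when $p<1$,
\begin{equation}\label{eq:range}
-6b<Z<17b\ \text{ before each round},\qquad -6b-2\le Z\le17b+2\ \text{ after it}.
\end{equation}
We regard a trial that is cut off by expiry, or by the end of the run, as unfinished.

\paragraph{The two ends of the segment.} Split $J$ into three consecutive parts. The part $J_-$ lies in the first trial that $J$ meets. The part $J_0$ is the union of the later finished trials contained in $J$. The remainder $J_+$ is a prefix of a trial. The last two parts may be empty.

By (\ref{eq:mix}), a segment $P$ of one trial satisfies
\[
R^G(P)\le1+R^M(P)+(1-p)\big(R^N(P)-R^M(P)\big).
\]
The last term vanishes if $p=1$, and is controlled by (\ref{eq:range}) otherwise. Lemma~\ref{lem:rod} thus yields
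\begin{equation}\label{eq:ends}
R^G(J_-)\le19bK+25b+3,\qquad R^G(J_+)\le20b+2.
\end{equation}

\paragraph{Moves between trials.} After a kept trial, the last term of (\ref{eq:mix}) can be reduced. Let the kept trial have weight $p\le\frac12$, let the next trial have weight $p^+$, and put $\bar p=\max\{p,p^+\}\le2p$. Let $\mathbf{n}$ and $\mathbf{n}^+$ be the decisions of $N$ just before and just after the boundary. The two decisions of $G$ can be written as
\[
(1-\bar p)\mathbf{n}+\bar p\,\mathbf{v}\qquad\text{and}\qquad(1-\bar p)\mathbf{n}^++\bar p\,\mathbf{v}^+
\]
with $\mathbf{v},\mathbf{v}^+\in\W$. Their distance is at most $(1-p^+)\|\mathbf{n}^+-\mathbf{n}\|+2p$. Because the trial was kept, $\|\mathbf{n}^+-\mathbf{n}\|$ is already part of the cost of $N$. The extra charge is therefore at most $2p$.

We assign each extra charge to the preceding trial. For a finished trial $P$ with weight $p$, define
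\[
Y(P)=(1-p)R^N(P)+p\,R^M(P)+\begin{cases}2p&\text{if $P$ is kept},\\ 1&\text{if $P$ is erased}.\end{cases}
\]
Then $R^G(J_0)\le1+\sum_{P\subseteq J_0}Y(P)$. Combining this with (\ref{eq:ends}), and using $b\ge3$ and $K\ge1$, we get
\begin{equation}\label{eq:sum}
R^G(J)\le66bK+\sum_{P\subseteq J_0}Y(P).
\end{equation}

\paragraph{Part (a).} Consider a finished trial $P$. Let $Z=R^N(P)-R^M(P)$, and let $p^+$ be the next weight. Recall that $R^M(P)\le3b-1$. There are four cases.
\begin{itemize}
\item After a win, $Z\ge17b$ and $p^+=2p$. Hence
\[
Y(P)=R^N(P)-pZ+2p\le R^N(P)-16bp=R^N(P)+16b(p-p^+).
\]
\item After a defeat, $Z\le-6b$ and $p^+=p\le\frac12$. Hence
\[
Y(P)=R^M(P)+(1-p)Z+1\le0.
\]
\item After an alarm with $p<1$, we have $Z\ge-6b-2$. Hence
\[
Y(P)\le R^N(P)+p(6b+4)\le R^N(P)+8bp.
\]
The term $8bp$ equals $16b(p-p^+)$ if $p>2^{-K}$, and equals $8b\,2^{-K}$ otherwise.
\item After an alarm with $p=1$, we have $Y(P)=R^M(P)+1\le3b\le16b(p-p^+)$.
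\end{itemize}
The term $R^N(P)$ remains in these bounds exactly when $P$ is kept. The terms $16b(p-p^+)$ telescope to at most $16b$. There are at most $2^K$ alarms, so the terms $8b\,2^{-K}$ sum to at most $8b$.

Let $J'$ be the union of the kept trials in $J_0$. It is a segment of the run of $N$ on the kept rounds, and the costs of $N$ in that run are the ones used above. Thus
\[
\sum_{P\subseteq J_0}Y(P)\le R^N(J')+24b,
\]
and (\ref{eq:sum}) gives (a).

\paragraph{Part (b).} Let $a\le2^K$ be the number of alarms in $J_0$. Each trial with an alarm contains a set $S$ with $\rho(S)>b$. Different trials span disjoint subintervals of $I$, so $a\le n_b(I)$.

The quantity $\log_2p$ lies in $[-K,0]$. A win raises it by one, an alarm lowers it by at most one, and a defeat leaves it unchanged. So $J_0$ contains at most $K+a$ wins.

Defeats have $Y(P)\le0$. By (\ref{eq:range}), every other finished trial has
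\[
Y(P)\le R^M(P)+(1-p)Z+1\le20b+2\le21b.
\]
Therefore $\sum_{P\subseteq J_0}Y(P)\le21b(K+2a)$, and (\ref{eq:sum}) gives (b).

\subsection{Proof of Theorem~\ref{thm:main}}
Let $I'$ be the part of $I$ in one phase, with parameter $K$. We claim that
\begin{equation}\label{eq:phase}
R^{G_0}(I')\le354bK+84b\,n_b(I').
\end{equation}

Suppose first that $b\le b_K$, and let $j$ be the smallest index with $b_j\ge b$. Then $b_j\le2b$ and $n_{b_j}(I')\le n_b(I')$. Apply Lemma~\ref{lem:guard}(a) to $G_0,\ldots,G_{j-1}$ in turn. This produces a segment $J\subseteq I'$ of a run of $G_j$ with
\[
R^{G_0}(I')\le R^{G_j}(J)+90K\sum_{i<j}b_i\le R^{G_j}(J)+90Kb_j.
\]
Lemma~\ref{lem:guard}(b) gives $R^{G_j}(J)\le87Kb_j+42b_j\,n_b(I')$, and (\ref{eq:phase}) follows. If instead $b>b_K$, we apply Lemma~\ref{lem:guard}(b) directly to $G_0$ and obtain
\[
R^{G_0}(I')\le87b_0K+42b_02^K\le129bK.
\]

Next, we bound $K$. A phase ends only if some challenger expires or some guard raises its $2^K$-th alarm. In the first case, there are $2^K$ successive runs of $\A$, each of cost above $b_0$. In the second, there are $2^K$ successive trials, each containing a set whose certificate exceeds $b_0$. Either way, the phase contains $2^K$ disjoint intervals with a heavy set in each.

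So a phase that ends before round $s$ has $K\le\log_2\Teff(s)\le k$. The phase containing $s$ thus has $K\le2k$, and the parameters of all phases up to it sum to at most $4k$.

The move into a new phase costs at most $1\le bK$. The numbers $n_b(I')$ sum to at most $n_b(I)$. Summing (\ref{eq:phase}) over the phases, the regret against $u$ is at most $355b\cdot4k+84b\,n_b(I)$. This is the stated bound, since $u$ is arbitrary. Finally, a phase updates $(K+1)^2+1=O(k^2)$ copies of $\A$ per round.

\subsection{Proof of Corollary~\ref{cor:main}}
If $n_b(I)\le k$, Theorem~\ref{thm:main} gives $\Regret(I)\le1504kb$.

For (a), take $b=\max\{b_0,\Sigma/k\}$. If there were $k$ disjoint intervals with $B(J)>b$, their sum would exceed $\Sigma$. Hence $n_b(I)<k$.

For (b), let $V=\sum_{t\in I}v_t$ and take $b=\max\{b_0,\psi(V/k)\}$. Every interval $J\subseteq I$ with $B(J)>b$ has $\sum_{t\in J}v_t>V/k$. Again $n_b(I)<k$.

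For (c), fix a comparator $u$. If $\sum_{t\in S}f_t(u)\le1$, then $\rho(S)\le\psi(1)$, and the cost of $\A$ on $S$ is at most $1+\psi(1)\le b_0$. So $u$ loses more than $1$ on each heavy set, which gives $\Teff(s)\le\sum_{t=1}^sf_t(u)$.

\subsection{Proof of Theorem~\ref{thm:log}}
Let $q=(2-2\alpha)/(1-2\alpha)>2$, and consider the losses
\[
f_t(w)=\frac{|w|^q}{q}-y_tw,\qquad w\in[-1,1],\quad y_t\in\{-1,1\}.
\]
Replacing $f_t$ with $(1+f_t)/3$ gives values in $[0,1]$ and divides all regrets by $3$.

\paragraph{Static regret.} The function $|w|^q/q$ is uniformly convex of order $q$. That is, for some $c_q>0$,
\[
f_t(w)-f_t(u)\le f_t'(w)(w-u)-c_q|w-u|^q.
\]
Run projected gradient descent with step sizes $\eta_t=t^{\alpha-1}$, and put $1/\eta_0=0$. We have $|f_t'|\le2$ and $1/\eta_t-1/\eta_{t-1}\le t^{-\alpha}$. The standard telescoping argument bounds the regret after $n$ rounds by
\[
\sum_{t=1}^n\Big(2t^{\alpha-1}+\tfrac12t^{-\alpha}|w_t-u|^2-c_q|w_t-u|^q\Big).
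\]
Now $\sup_{x\ge0}(\lambda x^2/2-c_qx^q)=O(\lambda^{q/(q-2)})$ and $\alpha q/(q-2)=1-\alpha$. So each summand is at most $O(t^{\alpha-1})$, and the regret is $O(n^\alpha)$.

\paragraph{Adaptive regret.} We use a standard change of measure. We may assume that the learner's regret on $[T]$ is always at most $T^{0.6}$, since otherwise $I=[T]$ works. Let
\[
n=\lfloor T^{0.1}\rfloor,\qquad\mu=\sqrt{\frac{\ln T}{100n}},\qquad\Delta=\frac{\mu^{2-2\alpha}}{2-2\alpha}.
\]
For large $T$, we have $\mu\le\frac12$ and $\Delta\ge\mu^2/2\ge T^{-0.1}$.

Under $\mathbb{P}$, let the $y_t$ be independent with mean $-\mu$. The expected loss $|w|^q/q+\mu w$ has minimum $-\Delta$ and is nonnegative for $w\ge0$. Therefore
\[
\sum_{t=1}^T\mathbb{P}(w_t\ge0)\le T^{0.6}/\Delta\le T^{0.7}.
\]
Among $\lfloor T/n\rfloor$ disjoint intervals of length $n$, some interval $I$ has $\sum_{t\in I}\mathbb{P}(w_t\ge0)\le2nT^{-0.3}$. Let $\mathcal{E}$ be the event that $w_t\ge0$ in at least half the rounds of $I$. By Markov's inequality, $\mathbb{P}(\mathcal{E})\le4T^{-0.3}$.

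Obtain $\mathbb{Q}$ from $\mathbb{P}$ by changing the mean to $+\mu$ on $I$. Then
\[
\mathrm{KL}(\mathbb{Q}\|\mathbb{P})=n\mu\ln\frac{1+\mu}{1-\mu}\le3n\mu^2=0.03\ln T.
\]
The data-processing inequality gives, for large $T$,
\[
\mathbb{Q}(\mathcal{E})\le\frac{0.03\ln T+\ln2}{0.3\ln T-\ln4}\le\frac12.
\]
Under $\mathbb{Q}$, compare the learner on $I$ with the minimizer of $|w|^q/q-\mu w$. The conditional expected excess loss is always nonnegative, and it is at least $\Delta$ when $w_t<0$. So the expected regret on $I$ is at least $n\Delta/4=\Omega(n^\alpha\log^{1-\alpha}T)$.

\subsection{Proof of Theorem~\ref{thm:hered}}
Let $m$ be a large integer, $n=m^2$ and $T=n(2m+1)$. Decisions are pairs $(z,\mathbf{v})\in[0,1]\times[-1,1]^n$, and comparators are fixed decisions. We use linear losses with values in $[-1,1]$. Rescaling them to $[0,1]$ changes only the constant $c$.

There are $n$ blocks. Block $i$ begins with $m$ pairs of rounds. Each pair is a \emph{bet}, with loss $\xi_tz$, followed by a \emph{penalty}, with loss $z$. The block ends with a \emph{toll}, whose loss is $\sigma_iv_i$. Here $\xi_t,\sigma_i\in\{-1,1\}$, and the context is the type of the round.

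The algorithm $\A$ always plays $\mathbf{v}=0$. It plays $z=1$ in bets once it has seen a toll, and $z=0$ otherwise.

\paragraph{The base algorithm.} On any interval, the coefficients of $z$ sum to at least $-1$. So every comparator has loss at least $-1-j$ on an interval with $j$ tolls. In particular, $\bar B(I)\le1$ if $I$ contains no toll.

If an interval $J$ contains a toll, let $J'$ be its part after the first toll. Then $J'$ starts at the beginning of a block and has at least $m$ bets per toll. Hence
\[
\Reg_\A(J)\le2+F(J'),\qquad\text{where}\quad F(J')=\sum_{\text{bets }t\in J'}\Big(\xi_t+\frac1m\Big).
\]
Draw all signs independently, with $\E\sigma_i=0$ and $\E\xi_t=-2/m$. Hoeffding's lemma gives $\E\exp(2F(J')/m)\le1$ for each fixed $J'$. There are at most $T^2$ intervals, so Jensen's inequality yields
\begin{equation}\label{eq:barB}
\E\,\bar B([T])\le2+m\ln T.
\end{equation}

\paragraph{The learner.} Let $C=\sqrt m/2000$. Suppose that a learner satisfies $\Regret(I)\le C(1+\bar B(I))$ for all intervals and all choices of signs. Condition on the history before a block, and let $X=\sum\xi_tz_t$ be the learner's loss on the $m$ bets of that block. Penalties are nonnegative, and the first $2m$ rounds of the block contain no toll. Comparing with the zero decision on these rounds gives $X\le2C$ for all signs.

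Let $\E_0$ denote expectation with fair signs in this block. Then $\E_0X=0$, and so $\E_0|X|\le4C$. The $j$-th bet raises the fourth moment of the partial sum by at most $6(j-1)+1$, so $\E_0X^4\le3m^2$. By H\"older's inequality,
\[
\E_0X^2\le(\E_0|X|)^{2/3}(\E_0X^4)^{1/3}\le(48C^2m^2)^{1/3}.
\]
The likelihood ratio $\Lambda$ of the biased signs to the fair ones satisfies
\[
\E_0(\Lambda-1)^2=(1+4/m^2)^m-1\le8/m.
\]
By the Cauchy--Schwarz inequality,
\[
(\E X)^2=\big(\E_0[X(\Lambda-1)]\big)^2\le8\big(48C^2/m\big)^{1/3}\le\tfrac14.
\]

The learner's expected loss on a toll is zero, so its expected loss per block is at least $-1/2$. The comparator $(0,-\sigma_1,\ldots,-\sigma_n)$ has loss $-1$ per block. Together with (\ref{eq:barB}), this gives
\[
m^2/2\le\E\Regret([T])\le C(3+m\ln T),
\]
which is false for large $m$. Since $C=\Theta(T^{1/6})$, the theorem follows.

\section{Conclusion and Future Work}
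For bounded convex losses, a static regret bound that survives the deletion of rounds can be made to hold on every interval, at the price of $O(\log s)$ restarts. One reduction achieves this for all such bounds, with or without switching costs. The price is optimal in general, and bounds on intervals alone do not suffice.

Several questions remain. The reduction uses polylogarithmic work per round, but its saved states may need much more memory. It would be useful to remove this cost, and to know whether certificates are necessary. Our guarantees concern the best comparator, and do not preserve refinements that scale with the norm or prior weight of an individual comparator. Finally, we do not know whether a similar reduction exists for general families of overlapping subsets of rounds.

\appendix
\section{Static Bounds Used in Section~\ref{sec:app}}\label{app:static}
Each bound below holds for an arbitrary input sequence of the stated kind, and hence for every subsequence. For the small-loss bounds, we set $b_0=3+\psi(1)$ and apply parts (b) and (c) of Corollary~\ref{cor:main}, taking $v_t=f_t(u)$ for the best comparator $u$ on $[r,s]$.

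\paragraph{Curved domains.} Number the rounds of $S\subseteq[r,s]$ as $1,\ldots,n$. Let $\w_1\in\W$ be arbitrary, and let $\w_{i+1}$ minimize $\langle\g_1+\cdots+\g_i,\w\rangle$ over the ball. By the be-the-leader inequality, the regret in losses is at most $\frac12\sum_i\|\w_{i+1}-\w_i\|_2$. So $\rho(S)=\sum_{i=1}^n\|\w_{i+1}-\w_i\|_2$ is a certificate, even with the switching cost $\frac12\|\cdot\|_2$. Since $\|\g_1+\cdots+\g_i\|_2\ge i\gamma$, we have $\|\w_{i+1}-\w_i\|_2\le2/(i\gamma)$. Thus $\rho(S)\le2(1+\ln n)/\gamma$.

\paragraph{Experts with switching costs.} Let $\W$ be the simplex, with the seminorm $\frac12\|\cdot\|_1$. Against a fixed loss sequence, maximal coupling makes the expected number of switches equal to the movement in this seminorm. Hedge with rate $\eta\le1$ has total loss at most $(\eta L+\ln d)/(1-e^{-\eta})$, where $L$ is the loss of the best expert \citep{FS97}. In one update, an expert with loss $x$ loses at most a fraction $\eta x$ of its probability. So the movement is at most $\eta$ times the loss \citep[see also][]{GVW10}. The regret is therefore $O(\eta L+\eta^{-1}\log d)$, and the doubling trick on $L$ gives $O(\sqrt{L\log d}+\log d)$. The exact regret serves as the certificate and takes $O(d)$ time per round.

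\paragraph{Strongly convex losses.} Suppose that the losses are $\lambda$-strongly convex, the gradients have norm at most $G$, and the domain has diameter $D$. Gradient descent with step sizes $1/(\lambda i)$ has regret at most $G^2(1+\ln n)/(2\lambda)$ after $n$ rounds \citep{HAK07}. Under the seminorm $\|\cdot\|_2/D$, it moves at most $G(1+\ln n)/(\lambda D)$. The sum of these two bounds is a certificate.

\paragraph{Smooth losses.} Suppose that the losses are $H$-smooth and nonnegative on the whole space, and that the domain has diameter $D$. With parameter $\delta>0$, scale-free gradient descent has the certificate
\[
\rho(S)=D\sqrt{2\delta+2\textstyle\sum_{t\in S}\|\nabla f_t(\w_t)\|_2^2}
\]
\citep[proof of Theorem~2]{ZLZ19}. Also, $\|\nabla f_t(\w)\|_2^2\le4Hf_t(\w)$ \citep{SST10}. With $L=\sum_{t\in S}f_t(u)$, it follows that $\rho(S)^2\le D^2(2\delta+8H(L+\rho(S)))$. Hence $\rho(S)\le8HD^2+D\sqrt{2\delta+8HL}$.

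\paragraph{Nonsmooth losses.} On the unit ball of $\mathbb{R}^d$ with bounded subgradients, \citet[Theorem~1]{Sak26} gives a deterministic algorithm whose regret against each $u$, at every horizon, is $O(\sqrt d+d^{1/4}\sqrt{L})$. Here $L=\sum_t(f_t(u)-\min_\W f_t)\le\sum_tf_t(u)$. We use the exact regret as the certificate.

\paragraph{Variation.} For linear losses on a bounded domain and arbitrary hints $x_t$, optimistic mirror descent has regret $O(1+(\sum_t\|\g_t-x_t\|_2^2)^{1/2})$ \citep{RS13}. This bound is itself a certificate. We attach the hint $x_t=\g_{t-1}$ to round $t$ as its context, so that $v_t=\|\g_t-x_t\|_2^2$ is unchanged when other rounds are deleted.
\end{document}
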